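# The Number of Shadow Minimization Boolean Functions and the Structure of Almost All of Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class KK-MBF consists of the monotone Boolean functions whose zeros form an initial segment of the reverse lexicographic order on each layer of the $n$-cube. Its members correspond one-to-one to the $f$-vectors of simplicial complexes with at most $n$ vertices. We determine the cardinality of the class up to a factor polynomial in $n$. It equals $\gamma^n n^{3\log_2\ln n+O(1)}\frac1{n!}\prod_k\binom nk$ for a constant $\gamma>0$. We also prove that, as $n\to\infty$, almost all functions of the class have $\log_2\ln n+O(1)$ constant layers at each end of the cube, and a deadlock resolving set of size $2n-4\log_2\ln n+O(1)$.

**Key words:** monotone Boolean function, KK-MBF class, shadow, $f$-vector, asymptotic enumeration, resolving set.

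## 1. Introduction

To recognize an unknown function from a given class, one needs to know how large the class is, what its members usually look like, and which values determine a member. For the class of all monotone Boolean functions (MBFs) the answers are classical. Korobkov (1965) described the resolving sets, Hansel (1966) found the optimal number of queries, and Korshunov (1981) obtained the asymptotic number of MBFs by describing almost all of them.

Aslanyan, Katona and Sahakyan (2024) raised these questions for the class KK-MBF, formed by the extremal configurations of the shadow theorem (Kruskal, 1963; Katona, 1968). They gave a recognition algorithm with $O(n^2)$ queries. They also showed that each function has a unique deadlock resolving set, whose largest possible size lies between $n$ and $2(n-1)$. For the cardinality $N(n)$ of the class they described a counting scheme and obtained the lower bound $2^n$.

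The number $N(n)$ also counts the $f$-vectors of simplicial complexes with at most $n$ vertices. Linusson (1999) found a recursion for it and obtained asymptotics when the dimension is fixed. Snellman (2026a) records the asymptotics in $n$ as a problem left open by Linusson. The convex hull of the $f$-vectors with $n$ vertices is a simplex (Kozlov, 1997). Its volume, computed by Kupreyeva (see Snellman, 2026b), is

$$\Pi_n=\frac1{n!}\prod_{k=0}^n\binom nk .$$

We prove that there is a constant $\gamma>0$ such that

$$N(n)=\Pi_n\,\gamma^n\,n^{3\log_2\ln n+O(1)}. \tag{1}$$

Equivalently, for a constant $\gamma'$,

$$\ln N(n)=\tfrac12n^2-\tfrac32n\ln n+\gamma'n+3\ln n\,\log_2\ln n+O(\ln n).$$

We do not determine the remaining polynomial factor in (1), and $\gamma$ is given by a maximization problem rather than in closed form. The proof also describes the typical function. Almost all $f$-vectors have dimension $n-\log_2\ln n+O(1)$, and almost all deadlock resolving sets have $2n-4\log_2\ln n+O(1)$ elements. Thus the bound $2(n-1)$ is asymptotically attained by almost every member of the class.

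The main difficulty is that the shadow function is not smooth: its scaling limit is the nowhere differentiable Takagi function (Frankl *et al.*, 1995). We avoid approximating it, and apply the saddle point method to the recursion obtained by splitting the cube. The factor $n^{3\log_2\ln n}$ arises at the two ends of the cube. Each end consists of $\log_2\ln n+O(1)$ nested groups of layers, and each group contributes about $n^{3/2}$.

Section 2 gives definitions and elementary bounds. Section 3 counts on intervals of layers, and Section 4 treats the lowest layers. Formula (1) is proved in Section 5, and typical functions are described in Section 6.

## 2. Preliminaries

Throughout, $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. We write $x\asymp y$ when $\kappa y\le x\le Cy$.

### 2.1. KK-MBF Functions and Their Borders

We identify the vertices of the cube with subsets of $[n]$, written as increasing words. Let $\prec$ be the dictionary order, in which a proper prefix precedes its extensions. On each layer this is the lexicographic order.

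**Definition 1.** An MBF belongs to KK-MBF if its zeros form a final segment of $\prec$ on every layer.

The class is closed under the duality $f^*(A)=1-f([n]\setminus A)$. A zero is a *corner point* if its proper supersets and its predecessors in the layer are all units. Corner points among the units are defined dually. A layer contains at most two corner points. The set $G(f)$ of all corner points is the unique minimal set of vertices whose values determine $f$ within the class. It is called the *deadlock resolving set* (Aslanyan *et al.*, 2024, Proposition 2).

**Proposition 1.** *Let $A_i$ be the first zero of $f$ on layer $i$. This defines a bijection between the functions $f\not\equiv1$ of KK-MBF and the sequences $\varnothing=A_0\prec A_1\prec\dots\prec A_l$ with $|A_i|=i$ and $0\le l\le n$.*

*Proof.* Let $A^-$ be $A$ without its largest element. We claim that the shadow of the final segment starting at $A$ is the final segment starting at $A^-$. If $B\succeq A$, every set in the shadow of $B$ is $\succeq B^-\succeq A^-$. Conversely, let $D\succ A^-$ have the same size as $A^-$, and let $a$ be the entry of $A$ at the first position where they differ. If $D$ misses an element greater than $a$, adding that element gives a set $\succ A$. Otherwise $D\cup\{a\}=A$.

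Hence monotonicity means $A_i\preceq A_{i+1}^-$, which is equivalent to $A_i\prec A_{i+1}$. ∎

We call any sequence $A_{k+1}\prec\dots\prec A_l$ with $|A_i|=i$ a *border* on the layers $(k,l]$.

**Definition 2.** Layer $i$ of a border is *tight* if $A_i$ is the first or the last of the $i$-sets that could take its place, the other members being fixed.

By the description of shadows above, a layer that is not tight contains two corner points, namely $A_i$ and its predecessor.

### 2.2. Splitting the Cube

Let $M_n(k,l)$ be the number of borders on $(k,l]$, with $M_n(k,k)=1$. Put

$$m=l-k,\qquad p_n(k,l)=m!\,M_n(k,l)\Big/\prod_{k<i\le l}\binom ni .$$

For $l\ge0$ we have $M_n(-1,l)=M_n(0,l)$, so $p_n(-1,l)=(l+1)p_n(0,l)$.

The members containing the element 1 come first. This gives a form of the recursion of Linusson (1999). For $0\le k\le l\le n-1$,

$$M_n(k,l)=\sum_{h=k}^lM_{n-1}(k-1,h-1)\,M_{n-1}(h,l), \tag{2}$$

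$$p_n(k,l)=\sum_{h=k}^l\binom m{h-k}\prod_{k<i\le h}\frac in\prod_{h<i\le l}\Big(1-\frac in\Big)\;p_{n-1}(k-1,h-1)\,p_{n-1}(h,l). \tag{3}$$

**Proposition 2.** *Let $0\le k\le h\le l\le n-1$.*

*(a) $p_n(k,l)\le\binom m{h-k}p_n(k,h)\,p_n(h,l)$.*

*(b) The functions of KK-MBF have at most $\frac{e^4}{m!}\prod_{k<i\le l}\binom ni$ different restrictions to the layers $(k,l]$. In particular, $p_n(k,l)\le e^4$.*

*(c) $p_n(k,l)\ge e^{-Cml^2}$.*

*(d) The borders in which a given layer $i$ is tight contribute at most $C^m/\binom ni$ to $p_n(k,l)$.*

*Proof.* For (a), drop the condition $A_h\prec A_{h+1}$.

For (b), the proportion $u_i$ of zeros on layer $i$ is nonincreasing in $i$. Different restrictions give disjoint boxes $\prod_i\big[u_i,u_i+\binom ni^{-1}\big)$. Subtract $\sum_{k<r\le i}\binom nr^{-1}\le4/n$ from the $i$-th coordinate. All the boxes then lie in the set of decreasing sequences in $[-4/n,1]$, whose volume is at most $e^4/m!$.

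For (c), if $n\le(ml)^2$, the single border $A_i=[i]$ gives $p_n(k,l)\ge n^{-ml}$. Otherwise independent random sets of sizes $k+1,\dots,l$ are disjoint with probability at least $1/2$. All interleavings of disjoint sets are equally likely, so $p_n(k,l)\ge1/(2(ml)!)$.

For (d), there are at most $2M_n(k,i-1)M_n(i,l)$ such borders. Apply (b) to both factors. ∎

## 3. Borders on an Interval of Layers

Fix $0<\delta\le1/4$. Constants in this section may depend on $\delta$.

### 3.1. The Rate Function

Substituting $p_n(k,l)\approx e^{ns(k/n,l/n)}$ into (3) leads to a saddle point equation for $s$. We solve it by the classical device of viewing $s$ as a generating function of an area-preserving map. Put

$$\zeta=\frac{b^2-a^2}{2a},\qquad s_0(a,b)=(a+b)\ln\frac{a+b}2-a\ln a-b\ln b .$$

The function $s_0$ is concave and homogeneous of degree one. The symbols $\partial_1,\partial_2$ denote partial derivatives.

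**Proposition 3.** *There are $\varepsilon,\rho>0$ and a real function $s$ on $\mathcal D=\{0<a\le b\le1-\delta/2,\ \zeta\le2\varepsilon\}$ with the following properties.*

*(a) It extends holomorphically to the polydiscs of radii $\rho a,\rho b$ around the points $(a,b)\in\mathcal D$. On them, $\partial_1s=\ln\frac{a+b}{2a}+O(|\zeta|)$.*

*(b) $s(a,b)=-\frac{(b-a)^2}{4a(1-a)}+o((b-a)^2)$ as $b\to a$.*

*(c) For $a<b$ let*
$$g(x)=s(a,x)+s(x,b)+\int_a^x\ln t\,dt+\int_x^b\ln(1-t)\,dt .$$
*There is a point $c=a+q(b-a)$, with $q=\frac{a+b}2(1+O(\zeta))$, such that*
$$g'(c)=\ln\frac q{1-q},\qquad s(a,b)=g(c)-(c-a)\ln q-(b-c)\ln(1-q).$$

*Proof. Step 1: a fixed point.* Let $U=\{a\in\mathbb C:|\operatorname{Im}a|<\frac\delta4\operatorname{Re}a,\ \operatorname{Re}a<1-\frac\delta4\}$. On $U$ we have $|a|^2+|1-a|^2\le1-\kappa|a|$. Let $d(a)$ be the distance to the boundary of $U$, and let $\Omega=\{(a,z):a\in U,\ |z|<\varepsilon_0d(a)\}$. Given a map $\Phi$ on $\Omega$, define $\Phi^*$ by

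$$(c,y)=\Phi(a,az),\quad \hat z=\frac{(1-c)y}c,\quad(b,y')=\Phi(c,\hat z),\quad\Phi^*(a,z)=\Big(b,\frac{y'}{1-b}\Big). \tag{4}$$

Suppose that $\Phi(a,z)=\big(a+z(1+\alpha),\,(1/z+\eta)^{-1}\big)$, where $\alpha,\eta$ are holomorphic and

$$|\alpha|\le K|z/a|,\qquad|\eta|\le K^2|z/a^2|. \tag{5}$$

Denote values at $(a,az)$ and $(c,\hat z)$ by the subscripts 1 and 2. Substitution gives

$$c=a+az(1+\alpha_1),\qquad c/y=1/z+1+\alpha_1+c\eta_1,$$
$$\alpha^*=a\alpha_1+\alpha_2\hat z/z+(\hat z/z-1+a),\qquad\eta^*=\alpha_1-\alpha_2+c\eta_1+(1-b)\eta_2 .$$

Take $\varepsilon_0$ small in terms of $K$. Then $\hat z/z=1-a+O(|z|)$, with a constant independent of $K$. Hence $|\hat z|\le(1-\kappa|a|)|z|$, while $d(c)\ge(1-2\varepsilon_0|a|)d(a)$. So $(c,\hat z)\in\Omega$, and

$$|\alpha^*|\le K|z/a|(1-\kappa|a|)+C|z|,\qquad|\eta^*|\le K^2|z/a^2|(1-\kappa|a|)+3K|z/a|.$$

For large $K$, therefore, $\Phi^*$ again satisfies (5).

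Iterate, starting from $\Phi(a,z)=(a+z,z)$. Every iterate preserves the form $da\wedge dz/z$. For $r\ge1$, the coefficient of $z^r$ in $\alpha^*$ is $a^{r+1}+(1-a)^{r+1}$ times that in $\alpha$, plus a polynomial in $a$, the lower coefficients and their derivatives. The same holds for $\eta^*$, where the $r$-th coefficient of $\alpha$ also enters. The multiplier has modulus less than 1, so all coefficients converge locally uniformly.

By (5), the iterates converge to a map $\Phi=\Phi^*$. For $r=1$ the added term in $\alpha^*$ is $-1$, so the limit has $\alpha=-z/(2a(1-a))+O(z^2)$ for fixed $a$.

*Step 2: extension.* Iterate the step $(a,z)\mapsto(c,\hat z)$, and call the orbit $(a_i,z_i)$. Put $w_i=a_iz_i$, $w=w_0$ and $Q_i=w_i+a_i^2/2$. A step uses $\Phi$ only at $(a_i,w_i)$. If that point lies in $\Omega$, then (5) gives

$$a_{i+1}=a_i+w_i+O(|w_i^2/a_i|),\qquad Q_{i+1}=Q_i+O(|w_i|^2+|w_i^3/a_i^2|). \tag{6}$$

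Suppose first that $(a,z)\in\Omega$. The first coordinate $b$ of $\Phi(a_i,z_i)$ does not depend on $i$. Also $|a_i|\asymp|a|$ and $|z_i|\le(1-\kappa|a|)^i|z|$. Thus $Q_i\to b^2/2$, and summing (6) gives

$$b^2-a^2=2az(1+O(|z|)). \tag{7}$$

Now let $|\arg a|,|\arg z|<\omega$ and $\varepsilon_1|a|<|z|<\varepsilon_2$, where $\varepsilon_1=\delta\varepsilon_0/100$. We choose a large constant $L$, then $\omega$ small, then $\varepsilon_2$ small. Put $B=(a^2+2w)^{1/2}$, so that $|B|^2\asymp|w|$, $a=O(|B|)$ and $B=O(|z|)$. The solution of $\varphi'=(B^2-\varphi^2)/2$ with $\varphi(0)=a$ is

$$\varphi(t)=B\,\frac{a+B\tanh(Bt/2)}{B+a\tanh(Bt/2)}.$$

For $0\le t\le I=\lceil L/|B|\rceil$ it has argument $O(\omega)$ and modulus $\asymp|a|+t|w|$. By induction on $i\le I$,

$$Q_i=B^2/2+O(|wz|),\qquad a_i=\varphi(i)+O(i|wz|).$$

Indeed, these estimates give $|a_i|\asymp|\varphi(i)|$ and $w_i=O(|w|)$, so (6) applies. The errors for $Q$ in (6) have sum $O(|w^2/B|+|w^2/a|)=O(|wz|)$. In each step, $|a_i-\varphi(i)|$ is multiplied by $1+O(|B|)$ and increased by $O(|wz|)$.

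Since $|B^2-\varphi(I)^2|\le C|B|^2e^{-L/2}$, the point $(a_I,z_I)$ lies in $\Omega$. Define $\Phi(a,z)=(b,z'/(1-b)^I)$, where $(b,z')=\Phi(a_I,z_I)$. By (4), increasing $I$ does not change this value. The extension is holomorphic, preserves $da\wedge dz/z$, and satisfies $\Phi=\Phi^*$ and (7).

*Step 3: the generating function.* Take $\rho$ and $\varepsilon$ small. By (7) and Rouché's theorem, the relation $\Phi(a,z)=(b,z')$ determines $z=\zeta(1+O(|\zeta|))$ and $z'$ as holomorphic functions on the polydiscs. Since $da\wedge dz/z=db\wedge dz'/z'$, the form

$$\ln\frac z{b-a}\,da-\ln\frac{z'}{b-a}\,db$$

is closed. It vanishes on the diagonal. Let $s$ be its primitive with $s(a,a)=0$. Then (a) holds, and (b) follows from $\partial_1s=-\ln(1+\alpha)$.

Take $c$ from (4). Then $c-a=a\zeta(1+O(\zeta))$, which gives the estimate for $q$, and

$$g'(c)=-\ln\frac y{c-a}+\ln\frac{\hat z}{b-c}+\ln\frac c{1-c}=\ln\frac{c-a}{b-c}.$$

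Consequently the right side of the last identity in (c) is stationary in $c$. Its derivative in $a$ is $\ln\frac{az}{c-a}-\ln a+\ln q=\partial_1s(a,b)$. Both sides vanish at $a=b$, so they agree. ∎

Integrating (a) shows that on the polydiscs

$$s-s_0=O\big(|b-a|^2\ln(2+|b/a|)\big),\qquad s=O(|b-a|^2/|b|). \tag{8}$$

By (a), (8) and Cauchy's estimates, the partial derivatives of $s$ of order $r=2,3$ are $O(a^{1-r})$ on $\mathcal D$.

### 3.2. The Number of Borders

**Proposition 4.** *There are $\varepsilon>0$ and $k_0$ such that, if $k_0\le k\le l\le(1-\delta)n$ and $l^2-k^2\le\varepsilon kn$, then*
$$\ln p_n(k,l)=n\,s(k/n,l/n)+O(\ln(2l/k)).$$

*Proof.* We choose constants in this order: $\sigma$ small, $\varepsilon$ small, then $L,k_0,K$ large. Call the given dimension $n_0$, and put $n_1=(1-\delta/2)n_0$. Consider all triples $(n,k,l)$ with

$$n_1<n\le n_0,\quad1\le k\le l\le(1-\delta)n_0,\quad m\le\varepsilon n_0,\quad m^2\le\varepsilon kn_0,$$

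and with $k\ge k_0$ or $m\le k$. For them $(a,b)=(k/n,l/n)\in\mathcal D$. Define

$$F_n(k,l)=ns(a,b)+\frac14\ln\frac{l(n-k)}{k(n-l)},\qquad E(k,l)=\sum_{k<i\le l}\frac{i-k}{i^2},\qquad\Lambda_n=K\Big(\frac{n_0}{n-n_1}\Big)^4.$$

We prove by induction on $n$ that

$$|\ln p_n(k,l)-F_n(k,l)|\le\Delta:=\Lambda_nE(k,l). \tag{9}$$

As $E(k,l)\le\ln(l/k)$, the case $n=n_0$ gives the proposition.

*Easy cases.* The case $m=0$ is trivial. For $m=1$ we have $p_n=1$, and Proposition 3(b) with the derivative bounds gives $F_n=O(k^{-2})$. In general, Proposition 2 gives $-Cml^2\le\ln p_n-F_n\le Cm$, and $E\ge m/l^2$. This proves (9) if $k<k_0$ or $n-n_1\le Ln_0/l$. Assume that none of these cases holds.

Take $c$ and $q$ from Proposition 3, and put

$$\mu=mq,\qquad\theta=\min(m,k)/k^2,\qquad u=\Lambda_{n-1}\theta,\qquad\Delta'=\Lambda_{n-1}E(k,l).$$

Then $q\le1-\delta/4$, $\mu\asymp ml/n$ and $\mu\le C\varepsilon k$. Since $\Delta'\le um$,

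$$\Delta'-\Delta\le(C/L)\,\mu\min(u,\Delta/m). \tag{10}$$

*The weights.* For $h=k+j$ with $j\le\min(m,\sigma k)$, both triples on the right of (3) belong to our family. Let $w_j$ be that term of (3), with each $p$ replaced by $e^F$, divided by $e^{F_n(k,l)}$. We use four estimates.

1. By (8) and Cauchy's estimate, $F_{n-1}(k-1,h-1)-F_n(k,h)=O(j^2/k^2)$. Likewise $F_{n-1}(h,l)-F_n(h,l)=O(m^2/(nl))=O(\mu\theta)$.
2. The logarithmic terms in $F_n(k,h)+F_n(h,l)-F_n(k,l)$ cancel.
3. By the trapezoid rule, the logarithm of the two products is $n$ times the integrals in $g(h/n)$, plus $\frac12\ln\frac{h(n-l)}{k(n-h)}+O((j+\mu)\theta)$. This extra logarithm has first and second derivatives $O(1/k)$ and $O(1/k^2)$ in $h$. Its value at $j=\mu$ is $O(\mu\theta)$. This is immediate for $m\ge k$, and for $m<k$ it follows from $q=a(1+O(m/k))$.
4. We have $g''/n=O(\theta)$ on $[a,b]$. Indeed, $g''(x)=\partial_2^2s(a,x)+\partial_1^2s(x,b)+\frac1{x(1-x)}$ is $O(1/a)$. It vanishes when $a=x=b$, by Proposition 3(b), so it is also $O((b-a)/a^2)$.

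Let $J$ be binomial with parameters $m,q$, and let $\xi=j-\mu$. These estimates and Proposition 3(c) give

$$w_j=\Pr(J=j)\exp\big(\beta\xi+O((\xi^2+j+\mu)\theta)\big), \tag{11}$$

where $\beta=O(1/k)$ does not depend on $j$. The exponent is $O(1+\xi^2/k)$. Since $\mu/k$ is small,

$$\sum_{j\le\sigma k}\Pr(J=j)(\xi^2+j+\mu)e^{C\xi^2/k}=O(\mu).$$

For $\mu\ge1$ this follows from Chernoff's bound $\Pr(|J-\mu|\ge x)\le2e^{-\kappa x\ln(1+x/\mu)}$. For $\mu<1$ it follows from $\Pr(J=j)\le\mu^j/j!$. Also $\sum_{j>\sigma k}(C\mu)^j/j!\le e^{-\mu}\mu/k^2$. As $J-\mu$ has mean zero, we obtain

$$\sum_jw_j=1+O(\mu\theta).$$

For the terms of (3) with $j>\sigma k$, bound the first factor $p$ by $e^4$ and the second by induction. Since $\partial_1s\le\ln(Cb/a)$, such a term is at most $e^{F_n(k,l)+\Delta'}\binom mj(Cl/n)^j$. Their sum is at most $e^{F_n(k,l)+\Delta'}e^{-\mu}\mu/k^2$.

*The decrease of the error.* Put $\chi(j)=\min(j,m-j)$. For $j\le\sigma k$,

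$$E(k,l)-E(k,h)-E(h,l)=j\sum_{h<i\le l}i^{-2}\ge\kappa\theta\chi(j),\qquad E(k-1,h-1)-E(k,h)\le C\theta j/k.$$

Since $\sigma$ is small, the two inductive errors have sum at most $\Delta'-\kappa u\chi(j)$ if $j<m$. For $j=m$, which occurs only when $m\le\sigma k$, their sum is at most $\Delta'+Cum/k$.

Normalize the $w_j$ to a probability distribution $\bar w$. Then

$$\bar w\{\chi<\kappa\mu\}\le e^{-\kappa\mu},\qquad m\bar w_m\le C\mu e^{-\kappa\mu}. \tag{12}$$

For bounded $\mu$, the first inequality follows from $m\ge2$ and $\bar w_1\asymp\mu$. For large $\mu$ it follows from (11), Chernoff's bound and the Cauchy–Schwarz inequality. The second follows from $w_m\le Cq^me^{C\sigma m}$.

As $\chi$ is integer valued, (12) shows that its mean is at least $\kappa\mu$. Jensen's inequality now gives

$$\ln p_n(k,l)-F_n(k,l)\ge-\Delta'+\kappa u\mu-Cu\mu/k-C\mu\theta .$$

This is at least $-\Delta$, by (10) and $u\ge K\theta$.

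For the upper bound we may assume $\Delta\le Cm$. Then $u=O(1)$ whenever $m\le\sigma k$, because in that case $\Delta'\asymp um$. Put $v=\min(u,1)$. By (12), the mean of $e^{-\kappa u\chi}$ is at most $e^{-\kappa'v\mu}$ for a constant $\kappa'>0$. Including $j=m$ and the terms $j>\sigma k$, we get

$$\ln p_n(k,l)-F_n(k,l)\le\Delta'-\kappa'v\mu+Cv\mu/k+C\mu\theta .$$

This is at most $\Delta$, by (10) and $\theta\le\min(u/K,1/k_0)$. ∎

## 4. Borders on the Lowest Layers

Proposition 4 requires $k$ to be large compared with $l^2/n$ when $k$ is much smaller than $l$. We now treat $k=0$. Note that $M_n(0,l)$ counts the $f$-vectors of dimension $l-1$. In this section $\delta=1/4$, $b=l/n$ and $\nu=l^2/n$.

**Proposition 5.** *There are $b_0>0$ and a Lipschitz function $S$ on $[0,b_0]$, with $|S(b)|\le b$, such that the following hold for $1\le l\le b_0n$.*

*(a)* $\displaystyle\ln p_n(0,l)=nS(b)+\frac32\ln n\,\log_2\frac{\ln n}{\ln(n/l)}+O(\ln n)$.

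*(b) In a uniformly random border on $(0,l]$, the number of members containing 1 lies in $[\nu/10,C\nu]$, except with probability at most $n^Ce^{-\kappa\nu}$.*

*(c) Layer $i$ of this border is tight with probability at most $n^Ce^{C\nu}(Ci/n)^i+n^{-3}$.*

*Proof.* We choose large constants $X\ge4/\varepsilon$, then $T$, then $X_1$, then $\nu_0$, and finally a small $b_0$. Put

$$\Theta(b)=s(Xb^2,b)+Xb^2\ln b,\qquad V=e^{n\Theta(b)}.$$

By (8), $\Theta(b)=-b\ln2+O(b^2\ln(1/b))$. This holds in a complex disc of radius $\kappa b$ around $b$, so it may be differentiated.

*Step 1: splitting by least elements.* Let $j_r$ be the number of members with least element $r$, and let $h_r=j_1+\dots+j_r$. By (2), the borders with given $j_1,\dots,j_\tau$, where $\tau\le n/2$, contribute to $p_n(0,l)$ the amount

$$W=\frac{l!}{(l-h)!\prod_r j_r!}\prod_{r\le\tau}\bigg[p_{n-r}(h_{r-1}-1,h_r-1)\prod_{h_{r-1}<i\le h_r}\frac{\binom{n-r}{i-1}}{\binom ni}\bigg]\,p_{n-\tau}(h,l)\prod_{h<i\le l}\frac{\binom{n-\tau}i}{\binom ni}, \tag{13}$$

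where $h=h_\tau$. If $h\ge\max(X\nu,k_0)$ and $h_{\tau-1}\le l/2$, then

$$W\le Vb^{-C}e^{-(\tau-1)\nu/5}\,\frac{(C\nu)^h}{\prod_r j_r!}. \tag{14}$$

Without the condition on $h_{\tau-1}$, the same bound holds with the exponential factor omitted. Here $C$ is independent of $T$.

To see this, bound the product of the first $\tau$ factors $p$ by $C^h$. The two kinds of binomial ratios are at most $\frac ine^{-(r-1)(i-1)/n}$ and $e^{-\tau i/n}$. So the layers above $l/2$ supply the factor $e^{-(\tau-1)\nu/4}$. By Proposition 4, (8) and Proposition 3(a),

$$p_{n-\tau}(h,l)\le b^{-C}e^{ns(h/n,b)+O(\tau b^2\ln n)},\qquad e^{ns(h/n,b)}\le V(Cl/h)^h.$$

Finally $l^h(h!/n^h)(Cl/h)^h\le(C\nu)^h$, which proves (14).

We also need a bound for large $\tau$. For large $l$, the borders whose members above layer $l/2$ all have least element greater than $n/2$ contribute at most

$$l!\prod_{l/2<i\le l}2^{-i}\le Ve^{-l^2/10}. \tag{15}$$

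*Step 2: definition of $S$.* For $y\in\mathbb R_{\ge0}^T$ put $x_r=y_1+\dots+y_r$ and $c_r=b^2x_r$. Let $Y=\{y:\text{all }y_r\ge1/10,\ x_T\le X_1\}$. The exponential rate of (13) at $\tau=T$, $j_r=\nu y_r$ will be

$$\begin{aligned}\Psi(b,y)={}&b\ln b-(b-c_T)\ln(b-c_T)-\sum_rb^2y_r\ln(b^2y_r)+\int_0^{c_T}\ln t\,dt\\&+\sum_r\int_{c_r}^b\ln(1-t)\,dt+S(c_1)+\sum_{r\ge2}s(c_{r-1},c_r)+s(c_T,b).\end{aligned}$$

We seek $S$ with $S(b)=\max_Y\Psi(b,\cdot)$. Consider the functions $S$ for which $\tilde S=S+b\ln2$ has a locally Lipschitz derivative and $|b^i\tilde S^{(i)}(b)|\le b^{3/2}$ for $i=0,1,2$. For such $S$, write $\Psi=\Theta(b)+b^2\psi_b(y)$. Expand $s(c_T,b)-s(Xb^2,b)$ by Proposition 3(a). The terms containing $\ln b$ cancel, and $\psi_b=\bar\psi_b+o(1)$ on $Y$ as $b\to0$, together with two derivatives in $y$, where

$$\bar\psi_b(y)=\sum_{r=1}^T\big[y_r-y_r\ln(2y_r)+s_0(x_{r-1},x_r)\big]-\frac T2+\phi_b(x_T),$$
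$$\phi_b(x)=X\ln(2X/e)+\int_X^x\partial_1(s-s_0)(b^2t,b)\,dt .$$

We have $\phi_b'=O(1/x)$ and $\phi_b''=O(1/x^2)$, with absolute constants. Consider $\bar\psi_b$ on the larger region $y\ge0$, $X\le x_T\le X_1$.

- Its Hessian is at most $-\frac12\sum_r(dy_r)^2/y_r$. This holds because $s_0$ is concave, $(dx_T)^2/x_T\le\sum_r(dy_r)^2/y_r$, and $X$ is large.
- We have $\partial_2s_0\ge-\ln2$ and $(\partial_1+\partial_2)s_0\ge0$. Hence $\partial\bar\psi_b/\partial y_r\ge-\ln(4y_r)-O(1/X)$, which is positive for $y_r\le1/5$.
- Its value at $(\frac12,\dots,\frac12)$ is at least $-C\ln T$. For $x_T\ge X_1/2$ it is less than $-T$.

So its maximum is at least $-C\ln T$, and is attained at a point with all $y_r\ge1/5$ and $x_T\le X_1/2$. For small $b$, therefore, $\psi_b$ has a unique maximum on $Y$. It stays away from the boundary, and the eigenvalues of the Hessian lie between two negative constants.

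Apart from its term containing $S$, the function $\psi_b(y)$ is bounded and holomorphic in a fixed neighbourhood of each point $(\ln b,y)$. Thus its derivatives of order at most two in these variables are bounded. By the implicit function theorem, so are those of $\max_Y\psi_b$ in $\ln b$. It follows that, for small $b_0$, the operator $S\mapsto\max_Y\Psi$ preserves our bounds on $\tilde S$.

Iterate this operator from $S=-b\ln2$. The new value at $b$ uses $S$ only on $(0,X_1b^2]$. So the iterates converge uniformly, and the limit is the required $S$. Note that $e^{nS(b)}=Ve^{O(\nu)}$.

*Step 3: a recursion for the correction factor.* Put $R_n(l)=p_n(0,l)e^{-nS(b)}$, and suppose that $\nu\ge\nu_0$. Take $\tau=T$ and $j=\nu y$ in (13).

If $y\in Y$, Proposition 4 applies to every factor $p$ except the first, which equals $j_1p_{n-1}(0,j_1-1)$. We obtain

$$W=e^{n\Psi(b,y)}\,\nu^{-T/2}\cdot\nu^{1/2}\cdot\nu\cdot R_{n-1}(j_1-1)\,b^{O(1)}.$$

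The three powers of $\nu$ come from Stirling's formula for the multinomial coefficient, Stirling's formula for $\prod_{i\le h}(i/n)$, and the factor $j_1$. By Step 2, the sum of $e^{n\Psi(b,y)}$ over these $j$ is $\asymp\nu^{T/2}e^{nS(b)}$.

We claim that all other borders contribute at most $e^{nS(b)}b^{-C}e^{-\kappa\nu}$. Recall that $e^{nS(b)}\ge Ve^{-C\nu\ln T}$, with $C$ independent of $T$.

- *Case $h_T>X_1\nu$.* By (14), the contribution is at most $Vb^{-C}\sum_{h>X_1\nu}(CT\nu)^h/h!\le Vb^{-C}e^{-T\nu}$.
- *Case $h_T<X\nu$.* Let $\tau>T$ be the first index with $h_\tau\ge X\nu$. By (14), a given $\tau\le n/2$ contributes at most $Vb^{-C}\tau^{X\nu}e^{C\nu-\tau\nu/5}$. The sum over $\tau$ is at most $Vb^{-C}e^{-T\nu/6}$. Larger $\tau$ are covered by (15).
- *Case $X\le x_T\le X_1$, $y\notin Y$.* Fix $\eta>0$. For $0\le k\le l'\le X_1\nu$ and $r\le T$ we have $\ln p_{n-r}(k,l')\le s_0(k,l')+\eta\nu$, once $\nu_0$ is large and $b_0$ is small. For $k\ge\eta'\nu$, with a small $\eta'>0$, this follows from Proposition 4 and (8). For smaller $k$, split off the layers below $\eta'\nu$ by Proposition 2(a),(b), and use the continuity of $s_0$. Hence $W\le Vb^{-C}\exp(\nu\bar\psi_b(y)+2T\eta\nu)$. Outside $Y$, the function $\bar\psi_b$ is below its maximum by a constant independent of $\eta$. There are $O(\nu^T)$ terms, so a small $\eta$ gives the claim.

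Consequently, with $l'$ ranging over $[\nu/10-1,X_1\nu]$,

$$b^C\nu^{3/2}\min_{l'}R_{n-1}(l')\le R_n(l)\le b^{-C}\nu^{3/2}\max\Big(1,\max_{l'}R_{n-1}(l')\Big). \tag{16}$$

*Step 4: proof of (a) and (b).* If $\nu<\nu_0$, then $R_n(l)=n^{O(1)}$. For bounded $l$ this follows from Proposition 2. Otherwise fix a constant $k_1\ge\max(k_0,X\nu_0)$. Then

$$M_n(k_1,l)\le M_n(0,l)\le n^{k_1^2}M_n(k_1,l).$$

Proposition 4 applies to $(k_1,l]$, and $ns(k_1/n,b)=nS(b)+O(\ln n)$ by Proposition 3(a).

In general, apply (16) repeatedly until $\nu<\nu_0$. Let $L_r$ be the value of $\ln(1/b)$ after $r$ steps. Then $L_{r+1}=2L_r+O(1)$, so $L_r\asymp2^rL_0$. The number of steps is therefore $t=\log_2(\ln n/L_0)+O(1)$, and $\sum_rL_r=O(\ln n)$. Step $r$ contributes the factor $n^{3/2}e^{O(L_r)}$. Hence $R_n(l)=n^{3t/2+O(1)}$, which is (a). In particular $R_n(l)\ge n^{-C}$, and the claim of Step 3 gives (b).

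*Step 5: proof of (c).* Let $H=\max(i,\lceil X\nu\rceil,k_0)$. If $l\le\max(2H,\ln n)$, use Proposition 2(d) and $p_n(0,l)\ge e^{-l}n^{-C}$.

Otherwise let $\tau$ be the least element of $A_H$. Layer $i$ lies in one of the first $\tau$ blocks of (13). If it is tight in the whole border, it is tight in that block. For $\tau\le n/2$, Proposition 2(d) improves (14) by the factor $1/\binom{\lfloor n/2\rfloor}{i-1}$, at the cost of a larger $C$. Moreover,

$$\sum_{\tau\le n/2}\ \sum_{h'<H}\ \sum_{j\ge0}e^{-(\tau-1)\nu/5}\frac{(C\nu\tau)^{h'}}{h'!}\frac{(C\nu)^j}{j!}\le ne^{O(H+\nu)}.$$

Dividing by $p_n(0,l)\ge Ve^{-C\nu}n^{-C}$ gives the first term of (c). By (15) and $l>\ln n$, the event $\tau>n/2$ has probability at most $n^{-3}$. ∎

We decrease $b_0$ once more, so that $e^{C\nu}(Ci/n)^i\le e^{-\nu}$ in (c) whenever $i\ge\nu/10$.

## 5. Cardinality of KK-MBF Class

**Theorem 1.** *There is a constant $\gamma>0$ such that*
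$$N(n)=\frac{\gamma^n}{n!}\;n^{3\log_2\ln n+O(1)}\prod_{k=0}^n\binom nk .$$

*Proof.* Fix integers $2\le d<d'$. List in decreasing binary order the word $1^d$, all words of length $d'$ that begin with neither $1^d$ nor $0^d$, and the word $0^d$. Call them $v_1,\dots,v_t$. They split the cube into subcubes, and the members of a border above layer $d'$ pass through these subcubes in order.

Let $h_r$ be the layer at which the border leaves the first $r$ subcubes, with $h_0=0$ and $h_t=n$. We call $(h_{r-1},h_r]$ the $r$-th block. Layers without zeros belong to the last block.

Fix $\delta<b_0/2$, and then $\varepsilon'$ small in terms of $\delta$. Let $P$ be the polytope of sequences $0=c_0\le\dots\le c_t=1$ whose first and last gaps lie in $[\delta,b_0/2]$ and whose other gaps are at most $\varepsilon'$. For large $d'$ it has nonempty interior. We first count the functions with $(h_r/n)_r\in P$.

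Given the $h_r$, the blocks are chosen independently. The first has $M_{n-d}(0,h_1-d)$ choices. A middle block has $M_{n-d'}(h_{r-1}-o_r,h_r-o_r)$ choices, where $o_r$ is the number of ones in $v_r$. By duality, the last block has $1+\sum_{l\le l^*}M_{n-d}(0,l)$ choices, where $l^*=n-d-h_{t-1}-1$. This sum equals its last term up to a factor $n^{O(1)}$, by Propositions 2(b) and 5(a) and the inequality $\binom{n-d}{l^*}\ge e^{l^*}$.

Apply Proposition 5(a) to the end blocks, and Proposition 4, with $\delta/2$, to the others. Let $v_r(x)$ be the product obtained from the word $v_r$ by replacing each 1 by $x$ and each 0 by $1-x$. Stirling's formula shows that the number of functions with given $c_r=h_r/n$ is

$$\Pi_n\,e^{n\Gamma(c)}\,n^{3\log_2\ln n+O(1)},$$

where

$$\Gamma(c)=\sum_{r=1}^t\int_{c_{r-1}}^{c_r}\ln\frac{v_r(x)}{c_r-c_{r-1}}\,dx+S(c_1)+\sum_{r=2}^{t-1}s(c_{r-1},c_r)+S(1-c_{t-1}).$$

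There are $n^{O(1)}$ choices of the $h_r$. Moving $c$ by $O(1/n)$ changes $\Gamma$ by $O(\ln n/n)$. So the number of functions belonging to $P$ is given by (1), with $\ln\gamma=\max_P\Gamma$. In particular, one fixed choice of the parameters gives

$$N(n)\ge\Pi_ne^{-Cn}. \tag{17}$$

It remains to choose the parameters so that almost all functions belong to $P$.

*Blocks are short.* Fix $\eta>0$. At most $\Pi_ne^{-\kappa n^2}$ functions have no zeros on the top $\eta n$ layers. Now suppose that more than $\eta n$ members of the border begin with the same binary word of length $D$. Then this holds on $\lceil\eta n/3\rceil$ consecutive layers between $\eta n/4$ and $(1-\eta/4)n$. On each of them, the sets beginning with this word have proportion at most $(1-\eta/5)^D$.

Apply Proposition 2(b) to these layers within the subcube, and also to the layers below and above them. The number of such functions is at most

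$$n^{O(1)}\,3^n(1-\eta/5)^{D\eta n/3}\,\Pi_n .$$

By (17), this is $o(N(n))$ when $D$ is large in terms of $\eta$. Choose $d$ in this way for $\eta=b_0/5$. Then almost always both end blocks have length at most $b_0n/2$.

*End blocks have linear length.* The borders on $(0,l']$ form a distributive lattice under coordinatewise minimum and maximum. On such a lattice, two decreasing functions are nonnegatively correlated under the uniform distribution (Fortuin *et al.*, 1971). The number of extensions to a border on $(0,l]$, for $l\ge l'$, is decreasing. So is the number of members containing 1. Hence the latter number grows stochastically with the length of the border.

By Proposition 5(b), a random border of linear length therefore almost always has linearly many members containing 1. Given their number, deleting 1 from them yields a uniformly random border on $n-1$ points. Repeating this $d$ times gives $h_1\ge\delta n$ almost always, for some $\delta>0$.

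For the last block, apply this to $f^*$. If the first zero of $f^*$ on layer $k$ contains $[d]$, then every $(n-k)$-set meeting $[d]$ is a unit of $f$. So layer $n-k$ lies in the last block of $f$.

Having fixed $d$ and $\delta$, choose $\varepsilon'$. Finally choose $d'$ so large that almost always all middle blocks have length at most $\varepsilon'n$. ∎

## 6. Typical Functions and Their Resolving Sets

**Theorem 2.** *All but $o(N(n))$ functions $f$ of KK-MBF have the following properties, with absolute implied constants.*

*(a) The lowest layer containing a unit is $\log_2\ln n+O(1)$. The highest layer containing a zero is $n-\log_2\ln n+O(1)$.*

*(b) For every $k$ with $\ln n\le k\le n/2$, the proportion of units on layer $k$ and the proportion of zeros on layer $n-k$ are both $(k/n)^{\log_2\ln(n/k)+O(1)}$.*

*(c) $|G(f)|=2n-4\log_2\ln n+O(1)$.*

*Proof.* By duality it suffices to study the layers up to $n/2$. Condition on the numbers $h_r$ of the previous proof, which almost always give a point of $P$. Each block except the last is then a uniformly random border.

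Consider a middle block, of length $m\le\varepsilon'n$. By Propositions 2(d) and 4, a given layer in it is tight with probability at most $n^{O(1)}C^m2^{-\delta n/2}$. For small $\varepsilon'$ this is exponentially small. So almost always no layer of a middle block is tight.

Let $g_j$ be the last layer whose border member contains $[j]$. Given $g_d,\dots,g_j$, the sets $A_i\setminus[j]$ with $j<i\le g_j$ form a uniformly random border on $n-j$ points. Put $\nu_j=(g_j-j)^2/(n-j)$, and fix a large constant $C_1$.

Suppose that $\nu_j\ge C_1\ln n$. By Proposition 5(b),(c), with probability $1-O(1/n)$ we have $g_{j+1}-j\asymp\nu_j$, and no layer in $(g_{j+1},g_j]$ is tight. Let $j^*$ be the first index with $\nu_j<C_1\ln n$. It follows that almost always

$$\ln(n/g_j)\asymp2^j\quad(d\le j\le j^*),\qquad j^*=\log_2\ln n+O(1). \tag{18}$$

At $j=j^*$ we have $e^{C\nu_j}=n^{O(1)}$. So Proposition 5(c) gives a constant $C_2$ such that almost always no layer in $[j^*+C_2,g_{j^*}]$ is tight. Altogether, no layer between $j^*+C_2$ and $n/2$ is tight.

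Layer $j^*$ consists of zeros, since $A_{j^*}=[j^*]$. A layer consisting of zeros is tight, so layer $j^*+C_2$ contains a unit. This proves (a).

Every layer from $j^*+C_2$ to $n/2$ has two corner points, and the layers below $j^*$ have none. Adding the dual count proves (c).

For (b), let $j\ge0$ be the largest index with $A_k\supseteq[j]$. By (18) and (a), $j=\log_2\ln(n/k)+O(1)$. All $k$-sets containing $[j+1]$ are units, and all units on layer $k$ contain $[j]$. Since $j^2=o(k)$, the proportion of units lies between $\frac12(k/n)^{j+1}$ and $(k/n)^j$. ∎

## 7. Concluding Remarks

Theorem 1 determines the number of KK-MBF functions, and hence the number of $f$-vectors on $n$ vertices, up to a polynomial factor. Theorem 2 shows that a typical function has two corner points on all but boundedly many of its nonconstant layers. In particular, the largest deadlock resolving set has $2n-O(\ln\ln n)$ elements.

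An asymptotic formula with relative error $o(1)$ is not obtained here. One missing step is to decide whether the maximum of $\Gamma$ is unique and nondegenerate. Another is to evaluate the factors $b^{O(1)}$ in (16). We also do not know a closed form for $\gamma$.
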